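# Audited Variance Reduction: Implicit Level Set Estimation with an Unknown Kernel at a Near-Optimal Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finding all configurations that are almost as good as the best one is a level set estimation problem with an implicit threshold. The convergence theorem for TruVaRImp bounds the cost of this task by the cost of optimal variance-reducing designs, times a logarithmic factor. It assumes a known Gaussian process kernel and submodular variance reduction. We remove both assumptions. If the kernel is an unknown member of a family of size $N$, our algorithm spends a constant multiple of the optimal design cost for the true kernel, plus an additive term that grows at most linearly in $N$, up to logarithms. Lower bounds show that this term is optimal up to logarithmic factors. The guarantee extends to continuous families. For Matérn and squared exponential kernels with a fixed number of unknown lengthscales and amplitudes, $N$ is replaced by a polylogarithmic quantity.

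**Keywords:** Level Set Estimation · Gaussian Processes · Unknown Hyperparameters · Experimental Design · Rashomon Sets

## 1 Introduction

A *Rashomon set* collects the models whose loss is close to that of a reference model. Ewald et al. [8] search for such sets across several model classes by *level set estimation* (LSE) with a *Gaussian process* (GP). Their algorithm, TruVaRImp, works in epochs of increasing precision. Its convergence theorem bounds the cost of epoch $i$ by
$$C^*_{(i)}\log\frac{\beta_{(i)}\big(|\overline U_{(i-1)}|+(1+\varepsilon_{\rm rel})^2|\overline M_{(i-1)}|\big)}{\bar\delta^2\eta_{(i)}^2}+\operatorname{cost}_{\max},$$
where $C^*_{(i)}$ is the cost of the cheapest design that reaches the epoch's precision on the points that are still hard to classify (see Section 3 for notation).

The theorem needs submodular variance reduction, which can fail [6], and it needs the kernel to be known. The implementation in [8] re-estimates lengthscales after every evaluation, and its authors name the fixed kernel as the main idealization in their analysis.

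An unknown kernel causes two problems. Confidence intervals computed from a fitted kernel need not be valid. Moreover, the cheapest design may learn about hard points indirectly, through correlated points elsewhere, so different kernels can call for disjoint designs. Trying all of them multiplies the cost by the number of kernels. Our contributions are as follows.

**(1)** We propose AudVaR (Section 4). It buys small fractions of many designs and checks, on one shared sample, which of them reduce the true posterior variance.

**(2)** We prove that AudVaR has the same accuracy guarantee as TruVaRImp without either assumption (Theorem 1). For a family of $N$ priors, epoch $i$ costs
$$O\big(C^*_{(i)}\big)+\tilde O\Big(\min\{N\operatorname{cost}_{\max},R_{(i)}\}\,\gamma_{(i)}+NR_{(i)}\Big).\tag{1}$$
Here $C^*_{(i)}$ refers to the true kernel, $\gamma_{(i)}$ is the information gain of the design attaining it, and $R_{(i)}$ is the cost of measuring one point directly to the required precision. The notation $\tilde O$ hides polylogarithmic factors.

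**(3)** We show that (1) holds with polylogarithmic $N$ for continuous families of radial kernels, including the block-diagonal Matérn-5/2 model used in [8] (Proposition 1).

**(4)** We show that both additive terms in (1) are necessary up to logarithmic factors, for every algorithm and already with unit costs (Theorem 2).

## 2 Related Work

Our result connects cost guarantees for LSE with the theory of GP methods under an unknown prior.

*Level set estimation.* Gotovos et al. [10] analyzed GP-based LSE with explicit and implicit thresholds. Bogunovic et al. [5] introduced the epoch scheme and the benchmark $C^*_{(i)}$, which Ewald et al. [8] adapted to implicit thresholds. Mason et al. [12] obtain nearly optimal instance-dependent bounds from experimental design, without submodularity, but for a given feature map. Zheng et al. [21] study the minimax complexity of identifying near-optimal regions in continuous domains.

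*Unknown priors.* Most results concern regret. Berkenkamp et al. [4] enlarge the function class over time, and Wang [20] analyzes GP-UCB with estimated covariance parameters. Closest to our setting, Ziomek et al. [23] eliminate priors from a finite family by their prediction errors. Their regret bound carries a factor $\sqrt N$ and the largest information gain in the family. Sandberg and Haghir Chehreghani [14] obtain a hyperprior-weighted information gain instead. Tavory and Cohen [17] give valid near-optimality certificates after selection from a finite family, and Zhu et al. [22] study model selection for pure exploration in linear bandits. We know of no earlier bound that competes with the design cost of the true kernel when that kernel is unknown.

*Borrowed techniques.* Our classification rules and hard sets are those of [8]. Lemmas 1 and 2 adapt the least-squares confidence sets and counting argument of Russo and Van Roy [13], using a supermartingale of Bercu and Touati [3]. Lemma 3 uses leverage score sampling [15]. We also use exponential weights [1] and a budget split in the manner of successive halving [11]. Proposition 1 follows the complex-analytic approach to parametric problems [7], and one lower bound imitates packed secret sharing [9]. The main new step is the shared audit of Lemmas 4 and 5.

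## 3 Formalization of Level Set Estimation with an Unknown Kernel

Let $\tilde\Lambda$ be a set of $n$ candidates. Evaluating $\lambda$ costs $\operatorname{cost}(\lambda)\in[\operatorname{cost}_{\min},\operatorname{cost}_{\max}]\subset(0,\infty)$. It returns $c(\lambda)$ plus independent Gaussian noise of known variance $s(\lambda)>0$.

We are given priors $\mathrm{GP}(\mu_\theta,k_\theta)$, $\theta\in\Theta$, with $|\mu_\theta(\lambda)|\le1$ and $k_\theta(\lambda,\lambda)\le1$. The objective $c$ is drawn from the prior of an arbitrary, unknown $\theta^*\in\Theta$.

A *design* $S$ is a finite multiset of candidates, and $\sigma^2_{\theta|S}(\lambda)$ is the posterior variance under $\theta$ after evaluating $S$. Writing $k_\theta(\lambda,\lambda')=\psi_\lambda^\top\psi_{\lambda'}$ with $\psi_\lambda\in\mathbb R^n$, we have
$$\sigma^2_{\theta|S}(\lambda)=\psi_\lambda^\top\Big(I+\sum_{x\in S}\psi_x\psi_x^\top/s(x)\Big)^{-1}\psi_\lambda.\tag{2}$$
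This is non-increasing and convex in the multiplicities of $S$, and it does not depend on the observed values.

### 3.1 Background on Implicit Thresholds

Let $c_{\min}=\min_\lambda c(\lambda)$ and $h=(1+\varepsilon_{\rm rel})c_{\min}+\varepsilon_{\rm abs}$, where $\varepsilon_{\rm rel},\varepsilon_{\rm abs}\ge0$. As in [8], a partition $(L,H,U)$ of $\tilde\Lambda$ is *$\epsilon$-accurate* if $c\le h$ on $L$, $c>h$ on $H$, and $|c-h|\le\epsilon/2$ on $U$.

Fix $\delta,r\in(0,1)$, $\bar\delta\in(0,1]$, precisions $\eta_{(i)}=r^{i-1}\eta_{(1)}>0$, and a non-decreasing sequence $\beta_{(i)}\ge2\log(4ni^2/\delta)$. The *hard sets* are $\overline U_{(0)}=\overline M_{(0)}=\tilde\Lambda$ and
$$\overline U_{(i)}=\big\{\lambda:|c(\lambda)-h|\le4(1+\bar\delta)\eta_{(i)}\big\},\qquad \overline M_{(i)}=\Big\{\lambda:c(\lambda)\le c_{\min}+\tfrac{4(1+\bar\delta)\eta_{(i)}}{1+\varepsilon_{\rm rel}}\Big\}.$$

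Put $\xi_{(i)}=\eta_{(i)}/\big(\beta_{(i)}^{1/2}(1+\varepsilon_{\rm rel})\big)$. Let $S^*_{(i)}$ be a cheapest design $S$ with $\sigma_{\theta^*|S}\le(1+\varepsilon_{\rm rel})\xi_{(i)}$ on $\overline U_{(i-1)}$ and $\sigma_{\theta^*|S}\le\xi_{(i)}$ on $\overline M_{(i-1)}$. Let $\mathbf K$ and $\mathbf\Sigma$ be its kernel matrix under $\theta^*$ and its noise covariance. We define
$$C^*_{(i)}=\operatorname{cost}(S^*_{(i)}),\qquad\gamma_{(i)}=\tfrac12\log\det(I+\mathbf\Sigma^{-1}\mathbf K),\qquad R_{(i)}=\max_\lambda\operatorname{cost}(\lambda)\big\lceil s(\lambda)/\xi_{(i)}^2\big\rceil.$$
The first quantity is the benchmark of [8].

### 3.2 From Finite to Continuous Families

We measure a family by the variety of its posteriors.

**Definition 1.** Let $\ell\ge400$ be an integer and $T=e^\ell$. The family $\Theta$ has *size $(N,\Gamma)$ at level $\ell$* if the following hold.

- **(S1)** There are *representatives* $\vartheta_1,\dots,\vartheta_N\in\Theta$ such that each $\theta\in\Theta$ has an index $a$ with
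$$|\sigma^2_{\vartheta_a|S}(\lambda)-\sigma^2_{\theta|S}(\lambda)|\le\ell^{-2}\sigma^2_{\theta|S}(\lambda)+T^{-1}\quad\text{for all }\lambda\text{ and all }|S|\le T.$$
- **(S2)** There is a map $w:\Theta\to[-1,1]^N$ with at most $e^\Gamma$ values and the following property. For each data set $\mathcal D$ of at most $T$ observations in $[-T,T]$, each $\lambda$ and each $q\in\{0,1,2\}$, some $\phi\in[-T^7,T^7]^N$ satisfies
$$\big|\mathbb E_\theta[c(\lambda)^q\mid\mathcal D]-\langle w(\theta),\phi\rangle\big|\le T^{-4}\quad\text{for all }\theta.$$

A finite family has $N=|\Theta|$ and $\Gamma=\log|\Theta|$. For the usual lengthscale families, both are polynomial in $\ell$ (Appendix A).

## 4 An Algorithm for Unknown Kernels

The algorithm has two parts. *Reconciliation* measures a point directly whenever the priors that still fit the data disagree about it. This yields valid confidence intervals.

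*Auditing* decides where to spend the rest of the budget. Each representative proposes a small design, called its *pack*. Several packs are evaluated in turn, followed by a common validation sample. The drop in the best achievable validation loss when a pack's data are included estimates the true variance reduction due to that pack. Packs that fall short of their promise are discarded.

### 4.1 The AudVaR Algorithm

Let $\kappa_{(1)}=4\max\{1,\xi_{(1)}^{-2}\}$, and let $\kappa_{(i)}=4\beta_{(i)}/(r^2\beta_{(i-1)})$ for $i\ge2$. We drop the index of the current epoch when no confusion can arise. Each epoch uses a level $\ell$, the corresponding $T$ and $(N,\Gamma)$, and
$$\tau=\frac1{10\ell},\qquad\zeta=10\ell^4(\Gamma+4\ell),\qquad m=N\ell,\qquad P=\lceil2\ell m\zeta\rceil.$$
The level must satisfy
$$\ell\ge\max\Big\{\frac{100\kappa}{\bar\delta},\beta\Big\},\qquad\sqrt T\ge\max\Big\{N,\ \xi_{(i)}^{-2},\ \max_\lambda s(\lambda)^{\pm1},\ \sum_{i'\le i}\frac{3nP_{(i')}R_{(i')}^2}{\operatorname{cost}_{\min}^2}\Big\}.\tag{3}$$

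**Classification.** We start with $U=M=\tilde\Lambda$, $L=H=\emptyset$ and estimates $\bar c_{(0)}\equiv0$. In epoch $i$, let $A=U\cup M$. Set $\xi(\lambda)=\xi_{(i)}$ on $M$ and $\xi(\lambda)=(1+\varepsilon_{\rm rel})\xi_{(i)}$ on $A\setminus M$.

Algorithm 1 below returns estimates $\bar c_{(i)}$ on $A$. Let $[l(\lambda),u(\lambda)]$ have center $\bar c_{(i)}(\lambda)$ and radius $(1+\bar\delta)\beta^{1/2}\xi(\lambda)$, and put
$$h^{\rm opt}=(1+\varepsilon_{\rm rel})\min_Ml+\varepsilon_{\rm abs},\qquad h^{\rm pes}=(1+\varepsilon_{\rm rel})\min_Mu+\varepsilon_{\rm abs}.$$
A point of $U$ moves to $L$ if $u(\lambda)\le h^{\rm opt}$, and to $H$ if $l(\lambda)>h^{\rm pes}$. A point leaves $M$ if $l(\lambda)>\min_Mu$.

**Probes.** Within an epoch, $W\subseteq A$ holds the points that still need an estimate. To *probe* $\lambda$ is to evaluate it $\lceil s(\lambda)/\xi(\lambda)^2\rceil$ times, at cost at most $R$. The outcome of the probe is
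$$Y=\big(\text{sample mean}-\bar c_{(i-1)}(\lambda)\big)/\xi(\lambda),$$
whose noise variance is at most $1$. To *settle* $\lambda$ is to probe it, take the sample mean as $\bar c_{(i)}(\lambda)$, and remove it from $W$.

We write $v_\theta(\lambda)$ for the current posterior variance under $\theta$, divided by $\xi(\lambda)^2$. We abbreviate $v_a=v_{\vartheta_a}$ and $v_*=v_{\theta^*}$.

**Reconciliation.** Each $\theta$ predicts the vector $(Y,Y^2)$ of a probe by its posterior expectation just before the probe. Let $\mathcal L(\theta)$ be the total squared error of these predictions over the *dispute probes* made so far in the epoch. Call $\theta$ *plausible* if $\mathcal L(\theta)\le\inf_\Theta\mathcal L+\zeta$. The procedure Reconcile has two steps.

1. While two plausible priors differ by more than $\tau$ in $\mathbb E_\theta[Y]$ or in $v_\theta$ at some $\lambda\in W$, settle $\lambda$. These are the dispute probes.
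2. Let $\hat v(\lambda)$ be the supremum of $v_\theta(\lambda)$ over plausible $\theta$. Remove from $W$ every $\lambda$ with $\hat v(\lambda)\le1+\bar\delta$, and let $\bar c_{(i)}(\lambda)$ be the supremum of its plausible posterior means.

**Packs.** The pack $S_a$ is a cheapest design such that $m$ copies of it give $\sigma^2_{\vartheta_a|mS_a}\le(1+\bar\delta/4)\xi^2$ on $A$. Probing all of $A$ is feasible, so $\operatorname{cost}(S_a)\le nR$. The *class* of a nonempty pack is $\lfloor\log_2(\operatorname{cost}(S_a)/\operatorname{cost}_{\min})\rfloor$.

> **Algorithm 1: one epoch of Audited Variance Reduction (AudVaR)**
>
> Set $W=A$, list all indices with a nonempty pack, and call Reconcile. Repeat the following *round*, stopping as soon as $W=\emptyset$. If the list becomes empty, settle all of $W$.
>
> 1. Let $a_1,\dots,a_J$ be the listed indices of lowest class. *Batch* $j$ consists of $\lfloor N/J\rfloor$ copies of $S_{a_j}$. Put $f=\lfloor N/J\rfloor/m$.
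> 2. While the batches planned in this epoch cost more in total than its *balancing probes*, settle any point of $W$ (a balancing probe) and call Reconcile.
> 3. Draw $\lambda_1,\dots,\lambda_P$ independently from $W$, with probabilities proportional to $e^{\ell\hat v(\lambda)}$.
> 4. Evaluate all $J$ batches. Then probe $\lambda_1,\dots,\lambda_P$. These *audit probes* have outcomes $Y_1,\dots,Y_P$.
> 5. Delete from the list each $a_j$ that violates (4) for some $b\le N$.
> 6. Call Reconcile. Delete each listed $a$ with $v_a(\lambda)\le1+0.8\bar\delta$ for some $\lambda\in W$.

**The audit.** For $0\le j\le J$, let $\mathcal D^{j,p}$ consist of the data available at Step 3, the first $j$ batches and the first $p-1$ audit probes. Let $v_\theta^{j,p}$ be the normalized variance given $\mathcal D^{j,p}$. With $\hat v$ as in Step 3, define weights, losses and promises by
$$\omega_p^b=\min\big\{1,\ e^{\ell v_b^{J,p}(\lambda_p)-\ell\hat v(\lambda_p)}\big\},\qquad\mathcal L_j^b=\inf_{\theta\in\Theta}\sum_{p=1}^P\omega_p^b\big(Y_p-\mathbb E_\theta[Y_p\mid\mathcal D^{j,p}]\big)^2,$$
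$$\Pi_j^b=\frac{f\bar\delta}4\sum_{p=1}^P\omega_p^b\,\mathbf 1\big\{v_{a_j}^{J,p}(\lambda_p)>1+0.8\bar\delta\big\}.$$
The test in Step 5 is
$$\mathcal L_{j-1}^b-\mathcal L_j^b\ge\tfrac12\Pi_j^b-2\zeta.\tag{4}$$

*Implementation Notes.* Arbitrary choices are made by fixed rules, and we assume that the infima and suprema over $\Theta$ are measurable.

An epoch settles at most $n$ points. By Step 2, its evaluated batches therefore cost at most $nR$, so it completes at most $nR/\operatorname{cost}_{\min}$ rounds. Hence every epoch ends, after at most $3nPR^2/\operatorname{cost}_{\min}^2$ evaluations. By (3), at most $\sqrt T$ evaluations have then been made since the start of the run.

## 5 Discussion, Limitations and Future Work

The benchmark of the TruVaRImp theorem remains attainable when the kernel is unknown, and we determine the worst-case additive price up to logarithms. For the usual kernels with a fixed noise level, this price is negligible once the optimal design costs more than polylogarithmically many probes (Appendix B.3).

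We bound evaluation cost and make no claim about running time. Computing a cheapest pack is an integer program, and continuous families require global optimization over $\Theta$. With a known kernel and the same computational freedom, one could simply evaluate a cheapest design, so the substance of Theorem 1 is the unknown kernel.

Our constants and logarithmic powers are large, and for continuous families the power grows with the number of kernel parameters. We report no experiments. Whether a polynomial dependence on the number of lengthscales is possible remains open.

## A Kernel Families and Their Sizes

For candidates in $\mathbb R^d$ and a probability measure $\pi$ on $[0,\infty)$, consider
$$k_\theta(\lambda,\lambda')=e^{\theta_0}\int\exp\Big(-\frac t2\sum_{j=1}^de^{\theta_j}(\lambda_j-\lambda_j')^2\Big)\pi(dt),\qquad\theta_0\le0.\tag{5}$$
Squared exponential, Matérn and rational quadratic kernels with one lengthscale per coordinate have this form.

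**Proposition 1.** *Let $\ell\ge400$, $T=e^\ell$, and $s(\lambda)\ge1/T$ for all $\lambda$.*

*(a) A finite family has size $(|\Theta|,\log|\Theta|)$ at level $\ell$.*

*(b) Suppose that the priors share a mean and have block-diagonal kernels with blocks of the form (5). Let their $D$ parameters range over a box of side length at most $B$. Then $\Theta$ has size $(O(\ell^{3D}),O(\ell))$ at level $\ell$, with constants depending only on $D$ and $B$.*

*Proof.* (a) Take all priors as representatives, and let $w(\theta)$ be the unit vector indexed by $\theta$. By Cauchy–Schwarz, posterior means are at most $1+\sqrt T\cdot\sqrt T(T+1)$ in absolute value. All three moments are therefore bounded by $T^7$.

(b) Fix a real $\theta$ in the box and a complex shift $z$ with $\|z\|_\infty\le\rho\le1/8$. For a standard normal $G$ and real $x$, a Gaussian integral gives
$$\exp(-e^{z_j}x^2/2)=\mathbb E\big[e^{\mathrm iGx}\exp\big(-z_j/2+(1-e^{-z_j})G^2/2\big)\big].$$
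On each block it follows that
$$k_{\theta+z}(\lambda,\lambda')=e^{\theta_0}\,\mathbb E\big[\cos\langle\Omega,\lambda-\lambda'\rangle\,e^X\big],\qquad X=z_0+\tfrac12\sum_j\big((1-e^{-z_j})G_j^2-z_j\big),$$
where $t\sim\pi$ and the standard normals $G_j$ are independent, and $\Omega_j=(te^{\theta_j})^{1/2}G_j$.

We have $|X|\le\rho\,\Xi$ with $\Xi=D+\sum_jG_j^2$. Let $\tilde k_{\theta+z}$ be the same expectation restricted to the event $\Xi\le\Xi_0:=8(D+4\ell)$. Then
$$|k_{\theta+z}-\tilde k_{\theta+z}|\le e^{-\Xi_0/8}\,\mathbb Ee^{\Xi/4}\le e^{D-\Xi_0/8}=T^{-4}.$$
Note that $\cos\langle\Omega,\lambda-\lambda'\rangle$ is a positive semidefinite kernel for each $\Omega$.

*(S1).* Let $z$ be real and $\rho=1/(2\ell^2\Xi_0)$. Then $\tilde k_{\theta+z}\preceq e^{1/(2\ell^2)}k_\theta$. The posterior variance is the least error variance of a linear predictor. The optimal weights $\alpha$ under $\theta$ have error variance at most $1$, so $\|\alpha\|_2^2\le T$ and $\|\alpha\|_1\le T$. Using them under $\theta+z$ gives
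$$\sigma^2_{\theta+z|S}\le e^{1/(2\ell^2)}\sigma^2_{\theta|S}+T^{-4}(1+T)^2.$$
The same holds with the two parameters exchanged. A grid of mesh $\rho$ in the box thus satisfies (S1), with $O(\ell^{3D})$ points.

*(S2).* Let $z$ be complex and $\rho=1/\Xi_0$. On the restricted event, $|X|\le1$ and so $\operatorname{Re}e^X>0$. Hence $\operatorname{Re}\tilde k_{\theta+z}$ is positive semidefinite, and $|k_{\theta+z}|\le3$.

For at most $T$ observations, the complex symmetric matrix $\mathbf K_{\theta+z}+\mathbf\Sigma$ has Hermitian part at least $(T^{-1}-T^{-3})I$. Its inverse therefore has norm at most $2T$. The formulas for the posterior mean and variance extend holomorphically to the polydisc $\|z\|_\infty\le\rho$, with bounds $13T^3$ and $19T^2$. All three moments are then bounded by $T^7$ on this polydisc.

Divide the box into $O(\ell^D)$ cells of side at most $\rho$. On a cell with center $\theta^\circ$, expand each moment in powers of $(\theta-\theta^\circ)/\rho$. By Cauchy's estimates, the coefficients are bounded by $T^7$. Keeping degrees below $q_0$ in each variable leaves an error of at most $D2^{D-q_0}T^7$, which is below $T^{-4}/2$ for some $q_0=O(\ell)$.

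To define $w(\theta)$, first round $\theta$ to a grid of mesh $\rho T^{-11}/(2D)$ in the box. By Cauchy's estimates, this changes each moment by at most $T^{-4}/2$. Then list the retained monomials for the cell of the rounded point, with zeros for all other cells. This map has $O(\ell^{2D})$ coordinates and $e^{O(\ell)}$ values. Padding makes $N$ the same in (S1) and (S2). ∎

## B AudVaR Analysis

All probabilities and unmarked expectations refer to $\theta^*$. The algorithm's decisions depend only on past observations and independent randomness. The law of $c$ at any stopping time is therefore the usual GP posterior.

We work on the event $\mathcal E$ that the following hold in every epoch.

- **(E1)** Whenever a point is settled, the noise of its probe is at most $\beta^{1/2}$ standard deviations in absolute value. Whenever $\lambda$ leaves $W$ in the second step of Reconcile, $c(\lambda)$ is within $\beta^{1/2}$ posterior standard deviations of its posterior mean.
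- **(E2)** Each of these Gaussian variables is within $\sqrt{8\ell}$ standard deviations of its mean: $c(\lambda)$ under the prior, every noise term up to the end of the epoch, $c(\lambda)$ given the data before a dispute probe at $\lambda$, and $Y_p$ given $\mathcal D^{j,p}$.
- **(E3)** The concentration inequalities (6), (8) and (9) below hold.

For a standard normal $G$, we have $\mathbb P(|G|>x)\le e^{-x^2/2}$. So (E1) fails in epoch $i$ with probability at most $ne^{-\beta/2}\le\delta/(4i^2)$.

By (3), (E2) and (E3) comprise fewer than $T^3$ statements per epoch. Each fails with probability at most $T^{-4}$, as we check for (E3) where its inequalities are introduced. Since $T\ge e^\beta\ge16i^2/\delta$, summing over epochs gives $\mathbb P(\mathcal E)\ge1-\delta$.

### B.1 Setup and Definitions

Put $Z(\lambda)=(c(\lambda)-\bar c_{(i-1)}(\lambda))/\xi(\lambda)$ and $g=\sqrt{8\kappa\ell}$. By (3), $g^2\le0.08\ell^2$ and $\tau\le\bar\delta/4000$. We prove by induction that, on $\mathcal E$, every epoch starts in the following state.

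> **(I)** On $A$, we have $v_*\le\kappa$ and $|Z|\le g$. The points of $L$ and $H$ are classified correctly. The set $M$ contains a minimizer of $c$, and $U\subseteq\overline U_{(i-1)}$, $M\subseteq\overline M_{(i-1)}$.

For $i=1$, this follows from $|c|\le1+\sqrt{8\ell}$ and the choice of $\kappa_{(1)}$. The lemmas below assume $\mathcal E$, and (I) for the current epoch.

By (E2) and (3), all observations lie in $[-T,T]$. The predictions $\mathbb E_\theta[Y]$ and $\mathbb E_\theta[Y^2]$ are linear combinations of the moments in (S2). The coefficients do not depend on $\theta$, and their absolute values sum to at most $T^2$. Each prediction is therefore within $T^{-2}$ of $\langle w(\theta),\phi\rangle$, for a *feature* $\phi$ with $\|\phi\|_\infty\le T^9$.

The algorithm solves two kinds of least-squares problems, with responses $y_t$ and predictions $F_t(\theta)$. In the first, $y_t=(Y,Y^2)$ runs over the dispute probes. In the second, a round and indices $j,b$ are fixed, and $y_p=(\omega_p^b)^{1/2}Y_p$ is predicted from $\mathcal D^{j,p}$.

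In both, $F_t(\theta^*)$ is the conditional mean of $y_t$. For the second kind, we condition on the history after Step 3. This fixes all evaluation points and weights of the round, so omitting later batches from the conditioning introduces no bias.

**Lemma 1.** *In each of these problems, let $\mathcal L(\theta)=\sum_t\|y_t-F_t(\theta)\|^2$ and $Q(\theta)=\sum_t\|F_t(\theta)-F_t(\theta^*)\|^2$. At all times and for all $\theta\in\Theta$,*
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge Q(\theta)/2-\zeta.$$

*Proof.* Let $e_t=y_t-F_t(\theta^*)$, and let $\mathbb E_t$ denote expectation given the information before response $t$.

For a dispute probe, (I), (E1) and (E2) bound $|Y|$, $|\mathbb E_tY|$ and $|Y-\mathbb E_tY|$ by $2g$. Also $\operatorname{Var}_tY\le\kappa+1\le g^2$. Hence $\mathbb E_tY^2\le5g^2$ and $\mathbb E_tY^4\le3(\mathbb E_tY^2)^2\le75g^4$. It follows that
$$\|e_t\|^2+\mathbb E_t\|e_t\|^2\le105g^4\le\ell^4.$$
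For audit probes, this bound is immediate from (E2).

Put $X_t(\theta)=\langle F_t(\theta)-F_t(\theta^*),e_t\rangle$. Since $e^{x-x^2/2}\le1+x+x^2/2$ for all real $x$, the process
$$\exp\sum_t\Big(\alpha X_t-\tfrac{\alpha^2}2\big(X_t^2+\mathbb E_tX_t^2\big)\Big)$$
is a supermartingale for every $\alpha$. Fix in advance one parameter $\theta'$ for each value of $w$, and take $\alpha=1/(4\ell^4)$. By Ville's inequality and a union bound, except with probability $T^{-4}$, all these parameters satisfy at all times
$$\sum_tX_t(\theta')\le\frac1{8\ell^4}\sum_t\big(X_t(\theta')^2+\mathbb E_tX_t(\theta')^2\big)+0.4\zeta.\tag{6}$$
The right side is at most $Q(\theta')/8+0.4\zeta$.

Given $\theta$, choose $\theta'$ with $w(\theta')=w(\theta)$. Their prediction sequences differ by at most $1/T$ in Euclidean norm. Thus $Q(\theta')\le2Q(\theta)+2$ and $\sum_tX_t(\theta)\le\sum_tX_t(\theta')+1$. This gives $\sum_tX_t(\theta)\le Q(\theta)/4+\zeta/2$. The claim follows from $\mathcal L(\theta)-\mathcal L(\theta^*)=Q(\theta)-2\sum_tX_t(\theta)$. ∎

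**Lemma 2.** *(a) After each call of Reconcile, $v_*\le\hat v\le v_*+\tau$ and $v_*>1+\bar\delta-\tau$ on $W$.*

*(b) The next epoch starts in state (I).*

*(c) The epoch makes $O(\ell^9(\Gamma+\ell)N)$ dispute probes.*

*Proof.* By Lemma 1, $\theta^*$ is always plausible, and every plausible $\theta$ has $Q(\theta)\le4\zeta$. Part (a) now follows from the definition of Reconcile.

(b) A settled point has $v_*\le1$ and estimation error at most $\beta^{1/2}\xi$. Any other point leaves $W$ with $v_*\le1+\bar\delta$ and error at most
$$\big(\tau+\sqrt{\beta(1+\bar\delta)}\big)\xi\le(1+\bar\delta)\beta^{1/2}\xi.$$
All intervals therefore contain the true values. Because $A$ and $M$ only shrink, $\xi(\lambda)^2$ decreases by a factor of at most $\kappa_{(i+1)}/4$ between the two epochs. This gives the next epoch's bounds on $v_*$ and $Z$.

Write $\bar\eta=(1+\bar\delta)\eta_{(i)}$. Intervals on $M$ have length $2\bar\eta/(1+\varepsilon_{\rm rel})$, and $M$ contains a minimizer. Hence
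$$h-2\bar\eta\le h^{\rm opt}\le h\le h^{\rm pes}\le h+2\bar\eta.$$
Every new classification is correct, and the minimizer stays in $M$.

A point that stays in $U$ has $u>h^{\rm opt}$, $l\le h^{\rm pes}$ and $u-l\le2\bar\eta$, so $|c-h|\le4\bar\eta$. A point that stays in $M$ has $l\le c_{\min}+2\bar\eta/(1+\varepsilon_{\rm rel})$, so it lies in $\overline M_{(i)}$.

(c) At a dispute probe, some plausible $\theta$ differs from $\theta^*$ by more than $\tau/2$ in the mean or the variance of $Y$. Put $x=\tau/(4\ell)$. If both predicted moments were within $x$ of the true ones, the variances would differ by at most $x(2+4g)\le\tau/2$. So one moment differs by more than $x$, and its feature satisfies $|\langle w(\theta)-w(\theta^*),\phi\rangle|\ge x/2$.

Let $V=I/N+\sum\phi\phi^\top$, summed over both features of all earlier dispute probes of the epoch. Then
$$\|w(\theta)-w(\theta^*)\|_V^2\le4+2Q(\theta)+16nT^{-4}\le9\zeta.$$
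By Cauchy–Schwarz, $\phi^\top V^{-1}\phi\ge x^2/(36\zeta)$. Each dispute probe therefore multiplies $\det V$ by at least $1+x^2/(36\zeta)$. On the other hand,
$$0\le\log\det(NV)\le N\log(1+2nNT^{18})\le20N\ell.$$
The number of dispute probes is thus $O(N\ell\zeta/x^2)=O(\ell^9(\Gamma+\ell)N)$. ∎

Let $a^*$ be the index that (S1) assigns to $\theta^*$. For any design of at most $T$ points,
$$|v_{a^*}-v_*|\le\ell^{-2}v_*+T^{-1/2}\quad\text{on }A.\tag{7}$$
The right side is at most $\tau$ wherever $v_*\le\kappa$.

**Lemma 3.** *The pack $S_{a^*}$ satisfies $\sigma^2_{\theta^*|mS_{a^*}}\le(1+\bar\delta/2)\xi^2$ on $A$, and*
$$m\operatorname{cost}(S_{a^*})\le2C^*+\ell^4N\operatorname{cost}_{\max}\gamma.$$

*Proof.* The first claim follows from (7) and the definition of a pack.

For the second, we thin $S^*$, which achieves $v_*\le1$ on $A$ by (I). Use (2) for $\theta^*$, treating the elements $x$ of $S^*$ with multiplicity. Put
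$$\mathbf A_x=\psi_x\psi_x^\top/s(x),\qquad\mathbf H=I+\sum_x\mathbf A_x,\qquad t_x=\operatorname{tr}(\mathbf H^{-1}\mathbf A_x).$$
Then $\sum_xt_x=\operatorname{tr}(I-\mathbf H^{-1})\le\log\det\mathbf H=2\gamma$.

Let $\chi=72\log(2n)/\bar\delta^2$. Form $S$ by keeping each $x$ independently with probability $\pi_x=\min\{1,1/m+\chi t_x\}$, and put $\tilde{\mathbf H}=I+\sum_{x\in S}\mathbf A_x/\pi_x$.

We use the matrix Chernoff bound [18]: if independent positive semidefinite $n\times n$ matrices have norm at most $1/\chi$ and expected sum $I$, then for $y\in[0,1]$ their sum has an eigenvalue below $1-y$ with probability at most $ne^{-\chi y^2/2}$.

Apply it to $\mathbf H^{-1/2}\tilde{\mathbf H}\mathbf H^{-1/2}$. The random summands have norm at most $t_x/\pi_x\le1/\chi$, and the deterministic ones can be split into pieces of that norm. Thus $\tilde{\mathbf H}\succeq(1-\bar\delta/6)\mathbf H$ with probability at least $1/2$. Some such outcome has
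$$\operatorname{cost}(S)\le2\,\mathbb E\operatorname{cost}(S)\le2C^*/m+4\chi\operatorname{cost}_{\max}\gamma.$$

Since $1/\pi_x\le m$, the design $mS$ achieves $v_*\le(1-\bar\delta/6)^{-1}\le1+\bar\delta/5$ on $A$. It has at most $mnR/\operatorname{cost}_{\min}\le T$ points, so (7) shows that $S$ is feasible as a pack for $a^*$. Finally, $4\chi\le\ell^3$. ∎

We next show that the audit measures the true gain of batch $j$,
$$G_j^b=\sum_p\omega_p^b\big(v_*^{j-1,p}(\lambda_p)-v_*^{j,p}(\lambda_p)\big)\ge0.$$
Its additive error does not grow with $P$. This is why $\tilde O(N)$ probes can check $N$ gains of relative size about $1/N$ each.

**Lemma 4.** *In every round and for all $j$ and $b$, $\ |\mathcal L_{j-1}^b-\mathcal L_j^b-G_j^b|\le G_j^b/2+2\zeta$.*

*Proof.* Condition on the history after Step 3, and drop $b$. Let $e^j\in\mathbb R^P$ have entries $\omega_p^{1/2}(Y_p-\mathbb E[Y_p\mid\mathcal D^{j,p}])$. Lemma 1 gives $\|e^j\|^2-\zeta\le\mathcal L_j\le\|e^j\|^2$.

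The vectors $e^{j-1}$ and $e^j$ are jointly Gaussian and centered. Each is a sequence of innovations, so its entries are independent, with variances at most $\kappa+1$. By the law of total variance,
$$\mathbb E\big(\|e^{j-1}\|^2-\|e^j\|^2\big)=\mathbb E\|e^{j-1}-e^j\|^2=G_j.$$

Write $e^{j-1}-e^j=\mathbf Ax$ and $e^{j-1}+e^j=\mathbf Bx$ with $x$ standard Gaussian. Then $\|\mathbf A\|_F^2=G_j$ and $\|\mathbf B\|_{\rm op}\le2\sqrt{\kappa+1}$. So $\|e^{j-1}\|^2-\|e^j\|^2=x^\top\mathbf Mx$ for a symmetric $\mathbf M$ with $\|\mathbf M\|_F\le2\sqrt{(\kappa+1)G_j}$.

Diagonalize $\mathbf M$ and use $\log\mathbb Ee^{y(x_1^2-1)}\le2y^2$ for $|y|\le1/4$. Chernoff's bound with parameter $1/(4\|\mathbf M\|_F)$ shows that
$$|x^\top\mathbf Mx-G_j|\le20\ell\,\|\mathbf M\|_F\tag{8}$$
except with probability $2e^{1/8-5\ell}\le T^{-4}$. (The case $\mathbf M=0$ is trivial.) The right side is at most $G_j/2+800(\kappa+1)\ell^2\le G_j/2+\zeta$. ∎

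Call a round *productive* if at least half of $a_1,\dots,a_J$ are still listed after it. Define the potential $\Phi=\sum_{\lambda\in W}e^{\ell v_*(\lambda)}$, which never increases within an epoch.

**Lemma 5.** *(a) The index $a^*$ is listed at the start of every round.*

*(b) Every productive round multiplies $\Phi$ by at most $1-\bar\delta/250$.*

*Proof.* (a) If $S_{a^*}$ were empty, Lemmas 2(a) and 3 would make $W$ empty before the first round. So $a^*$ is listed initially. It survives Step 6, because $v_{a^*}>1+\bar\delta-2\tau$ on $W$.

Suppose $a_j=a^*$. Batch $j$ is the fraction $f$ of $mS_{a^*}$. Convexity and monotonicity of (2), together with Lemma 3, give
$$v_*^{j,p}\le(1-f)v_*^{j-1,p}+f(1+\bar\delta/2).$$
If the $p$-th indicator in $\Pi_j^b$ equals one, then $v_*^{j-1,p}(\lambda_p)\ge1+3\bar\delta/4$ by (7). The variance at $\lambda_p$ then drops by at least $f\bar\delta/4$. Hence $G_j^b\ge\Pi_j^b$ for every $b$, and Lemma 4 implies (4).

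(b) Let $W$, $v_*$ and $\Phi$ refer to Step 3, and let $W'$ and $\Phi'$ refer to the end of the round. We may assume $\Phi'\ge\Phi/2$. Fix $b=a^*$ and drop this index.

By Lemma 2(a), the normalizer $\hat\Phi=\sum_We^{\ell\hat v}$ lies in $[\Phi,e^{0.1}\Phi]$. By (7) and $v_*^{J,p}\le\hat v$, the weight $\omega_p$ is within a factor $e^{0.1}$ of $\exp(\ell v_*^{J,p}(\lambda_p)-\ell\hat v(\lambda_p))$.

Consider the following variables, all with values in $[0,1]$:
$$X_p^0=e^{-\ell\hat v(\lambda_p)}\big(e^{\ell v_*(\lambda_p)}-e^{\ell v_*^{J,p}(\lambda_p)}\big),\qquad X_p^j=\omega_p\mathbf 1\big\{v_{a_j}^{J,p}(\lambda_p)>1+0.8\bar\delta\big\}\quad(1\le j\le J).$$
Given the history before Step 3, they depend only on $\lambda_1,\dots,\lambda_p$, because variances do not depend on observed values. By the Azuma–Hoeffding inequality, each $j\in\{0,\dots,J\}$ satisfies
$$\Big|\frac1P\sum_p\big(X_p^j-\mathbb E[X_p^j\mid\lambda_1,\dots,\lambda_{p-1}]\big)\Big|\le\sqrt{3\ell/P}\le\ell^{-3}\tag{9}$$
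except with probability $2e^{-6\ell}\le T^{-4}$.

*Each surviving pack makes progress.* If $a_j$ survives Step 6, then $v_{a_j}^{J,p}>1+0.8\bar\delta$ on $W'$ for all $p$. Each conditional mean of $X_p^j$ is then at least
$$e^{-0.1}\Phi'/\hat\Phi\ge e^{-0.2}/2>0.4.$$
By (9), $\Pi_j\ge0.3Pf\bar\delta/4$. Since $a_j$ also passed (4), Lemma 4 gives
$$G_j\ge\Pi_j/3-3\zeta\ge f\bar\delta P/50,$$
where we used $fP\ge2\ell\zeta\ge800\zeta/\bar\delta$. At least $J/2$ packs survive and $fJ\ge1/(2\ell)$. Therefore $\ell\sum_jG_j\ge\bar\delta P/200$.

*Progress lowers the potential.* The gains telescope, and $e^y(x-y)\le e^x-e^y$. Hence
$$\ell\sum_jG_j\le\sum_p\omega_p\,\ell\big(v_*(\lambda_p)-v_*^{J,p}(\lambda_p)\big)\le e^{0.1}\sum_pX_p^0.$$
The conditional mean of $X_p^0$ is $\big(\Phi-\sum_We^{\ell v_*^{J,p}}\big)/\hat\Phi\le1-\Phi'/\Phi$. With (9), we obtain
$$1-\Phi'/\Phi\ge e^{-0.1}\bar\delta/200-\ell^{-3}\ge\bar\delta/250.\qquad∎$$

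**Lemma 6.** *The epoch makes at most $7\gamma/\bar\delta$ balancing probes.*

*Proof.* Suppose that there are $t$ of them. Regard their locations and $S^*$ as fixed designs for a fresh draw from the prior of $\theta^*$. By data processing, the mutual information between the $t$ probe outcomes and the observations on $S^*$ is at most $\gamma$.

Consider a probe with normalized noise variance $y\le1$. Given the earlier balancing probes, its variance exceeds $1+3\bar\delta/4+y$, by Lemma 2(a) and monotonicity. Given $S^*$ as well, its variance is at most $1+y$. The chain rule now yields
$$\gamma\ge\tfrac t2\log(1+3\bar\delta/8)\ge t\bar\delta/7.\qquad∎$$

### B.2 Convergence Theorem

**Theorem 1.** *There is an absolute constant $K$ with the following property. Suppose that, for each epoch $i$, the family $\Theta$ has size $(N_{(i)},\Gamma_{(i)})$ at a level $\ell_{(i)}$ satisfying (3). Then for every $\theta^*\in\Theta$, with probability at least $1-\delta$, every epoch $i$ of AudVaR costs at most*
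$$C_{(i)}=K\Big(\frac{\kappa_{(i)}}{\bar\delta}\,C^*_{(i)}+\ell_{(i)}^5\min\{N_{(i)}\operatorname{cost}_{\max},R_{(i)}\}\,\gamma_{(i)}+\ell_{(i)}^9(\Gamma_{(i)}+\ell_{(i)})\,N_{(i)}R_{(i)}\Big).$$
*On the same event, for every $\epsilon>0$, the partition $(L,H,U)$ is $\epsilon$-accurate from the end of epoch $i_\epsilon=\min\{i:8(1+\bar\delta)\eta_{(i)}\le\epsilon\}$ onward. In particular, cumulative cost $\sum_{i\le i_\epsilon}C_{(i)}$ suffices for $\epsilon$-accuracy.*

*Proof.* Assume $\mathcal E$. By Lemma 2(b), every epoch starts in state (I). Thus $L$ and $H$ are always correct, and $U\subseteq\overline U_{(i_\epsilon)}$ after epoch $i_\epsilon$. This is $\epsilon$-accuracy.

Fix an epoch and put $B^*=\operatorname{cost}(S_{a^*})$.

*Rounds.* At the start of each round, $\ell\le\log\Phi\le(\kappa+1)\ell$. By Lemma 5(b), there are at most $250\kappa\ell/\bar\delta+1$ productive rounds. Every other completed round at least halves the list within one class. By (3), this happens at most $\ell$ times per class, and there are at most $\ell$ classes. The epoch therefore has $O(\ell^2)$ rounds.

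*Audit and dispute probes.* There are $O(\ell^2P)$ audit probes. Together with Lemma 2(c), these two kinds of probes cost $O(\ell^9(\Gamma+\ell)NR)$.

*Planned batches.* A round in class $q$ plans batches of total cost at most $2^{q+1}N\operatorname{cost}_{\min}$. By Lemma 5(a), $q$ never exceeds the class of $S_{a^*}$, so this cost is at most $2NB^*$. Summing a geometric series over classes, all unproductive rounds together plan at most $4\ell NB^*$.

Let $\mathcal B$ be the cost of all planned batches, including those of a final interrupted round. Lemma 3 gives
$$\mathcal B=O(\kappa/\bar\delta)\,mB^*=O\big(\kappa C^*/\bar\delta+\ell^5N\operatorname{cost}_{\max}\gamma\big).$$

*Evaluated batches and balancing probes.* By Step 2, the evaluated batches cost no more than the balancing probes, which cost at most $\mathcal B+R$. By Lemma 6, the two together cost at most
$$2\min\{\mathcal B+R,\ 7\gamma R/\bar\delta\}=O\big(\kappa C^*/\bar\delta+\ell^5\min\{N\operatorname{cost}_{\max},R\}\gamma+R\big).$$
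Adding the audit and dispute probes proves the theorem. ∎

### B.3 Application Notes

*Parameters.* Take $r=1/2$, $\bar\delta=1$, $\beta_{(i)}=2\log(4ni^2/\delta)$ and $\eta_{(1)}=(1+\varepsilon_{\rm rel})\beta_{(1)}^{1/2}$. Then $\kappa_{(i)}\le32$, so the factor in front of $C^*_{(i)}$ is an absolute constant.

For the families of Proposition 1, $P$ is polynomial in $\ell$. Up to epoch $i_\epsilon$, condition (3) therefore holds with $\ell$ logarithmic in $n$, $1/\delta$, $1/\epsilon$, $1+\varepsilon_{\rm rel}$, $\max_\lambda s(\lambda)^{\pm1}$, $\operatorname{cost}_{\max}/\operatorname{cost}_{\min}$ and, for a finite family, $|\Theta|$. This gives (1).

*Unknown lengthscales.* Consider a fixed family from Proposition 1(b), with unit costs, a fixed noise variance $s$ and fixed $\varepsilon_{\rm rel}$. Epoch $i$ then costs
$$O(C^*_{(i)})+\tilde O(\gamma_{(i)}+R_{(i)}).$$

This is always $\tilde O(C^*_{(i)}+1)$. Indeed, $\gamma_{(i)}\le\frac12C^*_{(i)}\log(1+1/s)$. Moreover, revealing the part of $c$ that is independent of $c(\lambda)$ shows that $\sigma^{-2}_{\theta^*|S}(\lambda)\le1/k_{\theta^*}(\lambda,\lambda)+|S|/s$. Applied at a minimizer, this gives $R_{(i)}\le C^*_{(i)}+O(1)$.

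For a Matérn kernel of smoothness $\nu>1/2$ on a bounded subset of $\mathbb R^d$, the information gain of $t$ evaluations is $\tilde O(t^{d/(2\nu+d)})$ [19]. Hence $\gamma_{(i)}$ is polynomially smaller than $C^*_{(i)}$. The epoch then costs $O(C^*_{(i)})$ as soon as $C^*_{(i)}/R_{(i)}$ exceeds a polylogarithmic quantity.

After $t$ steps of sampling the point of largest variance, the largest variance is at most a constant times the information gain divided by $t$ [16]. This gives $C^*_{(i)}=\tilde O(\epsilon^{-2-d/\nu})$ for $i\le i_\epsilon$. The additive terms then sum to only $\tilde O(\epsilon^{-2}+\epsilon^{-d/\nu})$.

## C Lower Bounds

In this section, $C^*_{(i)}$, $\gamma_{(i)}$ and $R_{(i)}$ are computed with $r=1/2$, $\bar\delta=\eta_{(1)}=1$, $\delta=1/20$ and $\beta_{(i)}=2\log(4ni^2/\delta)$. We write $\beta=\beta_{(i_\epsilon)}$.

**Theorem 2.** *There are absolute constants $K_0,d_0>0$ such that the following holds for all integers $N\ge3$, $R_0\ge1$ and $d\ge d_0$. In each case below, there are an accuracy $\epsilon$ and a unit-cost problem with $N$ priors that differ only in their kernels, such that $R_{(i)}=O(\beta R_0)$ for $i\le i_\epsilon$. Every algorithm that makes at most $t$ evaluations fails to be $\epsilon$-accurate with probability at least $1/10$ under one of the priors.*

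*(a) Here $t=K_0NR_0$, although $C^*_{(i)}\le R_{(i)}$ and $\gamma_{(i)}=O(\log\beta)$ for $i\le i_\epsilon$.*

*(b) Here $t=K_0\min\{N,R_0\}\,d$, although under each prior, with probability at least $0.99$, $C^*_{(i)}\le2d$ and $\gamma_{(i)}=O(d\log(NR_0d))$ for $i\le i_\epsilon$.*

Case (a) matches the last term of (1). Case (b), with $d$ much larger than $NR_0$, matches the middle term.

*Proof.* Both problems have $\varepsilon_{\rm rel}=0$, $\varepsilon_{\rm abs}=1$, and a point $o$ with deterministic value $-1$. Thus $h=0$ whenever $o$ is the minimizer. Both have $\epsilon<1$, so $\xi_{(i)}\ge\epsilon/(32\sqrt\beta)$ for $i\le i_\epsilon$. All noise variances will be at most $4R_0\epsilon^2$, which gives the bound on $R_{(i)}$.

(a) Let $\epsilon=1/100$, and let every noise variance be $R_0\epsilon^2$. Add points $1,\dots,N$. Under the prior $\mathbb P_j$, all of them have value $\epsilon$, except that $c(j)=\epsilon+20\epsilon G$ with $G$ standard normal. An optimal design evaluates only $j$, at most $R_{(i)}$ times. This gives the bounds on $C^*_{(i)}$ and $\gamma_{(i)}$.

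The event $-5<G<-0.1$ has probability above $0.46$. On it, accuracy forces $L=\{o,j\}$.

Let $\mathbb P_0$ give all $N$ points the value $\epsilon$, and let $t_j$ be the expected number of evaluations of $j$ under $\mathbb P_0$. By convexity and the chain rule, the laws of the transcript satisfy $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le200t_j/R_0$. Pinsker's and Jensen's inequalities give
$$\frac1N\sum_j\mathbb P_j(L=\{o,j\})\le\frac1N+\sqrt{\frac{100t}{NR_0}}\le0.36$$
for small $K_0$. Some prior therefore has failure probability at least $0.1$.

(b) *Construction.* Let $u=1/(NR_0d)$ and $\epsilon=u^2/2$. We use the restricted isometry property [2]: there is an absolute $\alpha>0$ such that, for all large $d$, some $\mathbf A\in\mathbb R^{2d\times d}$ has the property that any at most $\alpha d$ of its rows have a Gram matrix with spectrum in $[1/2,3/2]$. Choose $\mathbf B\in\mathbb R^{2d\times d}$ with orthonormal columns and $\mathbf B^\top\mathbf A=0$.

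Let $y_1,\dots,y_N,z_1,\dots,z_N$ be independent standard Gaussian vectors in $\mathbb R^d$. Add $N$ groups of $2d$ *shares*. Group $a$ has values $\mathbf 1+u\mathbf Ay_a+u^2\mathbf Bz_a$ and noise variance $u^5$. Add $d$ *targets*, whose values under $\mathbb P_j$ are $u^2z_j$. The targets and $o$ have noise variance $u^4R_0$.

*The benchmark is small.* All prior variances are at most $4u^2$, so $C^*_{(i)}=0$ while $\xi_{(i)}\ge2u$. With probability tending to one as $d\to\infty$, uniformly in $N$ and $R_0$, the point $o$ is the minimizer and all shares exceed $1/2$. Since $\beta=O(\log(1/u))$, the hard sets for the remaining epochs then contain no share.

Evaluating group $j$ once and applying $\mathbf B^\top$ estimates every target with variance $u^5\le\xi_{(i)}^2$. Hence $C^*_{(i)}\le2d$ and $\gamma_{(i)}\le d\log(1+u^{-5})$.

*Direct measurement is expensive.* Let $\mathcal S$ be the event that, for at least $3d/4$ targets, membership in $L$ agrees with the value being negative. We have $\mathbb P(|G|\le1/4)<1/5$. So accuracy implies $\mathcal S$, outside an event whose probability vanishes as $d\to\infty$.

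Let $\mathbb P_0$ give the targets the values $u^2z_0$, for a further independent standard Gaussian vector $z_0$. Under $\mathbb P_0$, only target evaluations are informative about $z_0$, and each reveals at most $1/(2R_0)$ nats. A fixed output satisfies $\mathcal S$ with probability at most $e^{-d/8}$, by Hoeffding's inequality. Fano's inequality gives
$$\mathbb P_0(\mathcal S)\le\frac{t/(2R_0)+\log2}{d/8}.$$

*The useful group is hidden.* Let $\mathcal O_j$ be the event that more than $\alpha d$ evaluations are requested in group $j$. By Markov's inequality, some $j$ has $\mathbb P_0(\mathcal O_j)\le t/(\alpha Nd)$. Stop the algorithm at the request that triggers $\mathcal O_j$.

We obtain $\mathbb P_j$ from $\mathbb P_0$ by replacing $z_j$ with $z_0$ in group $j$. Given $z_0,\dots,z_N$, the two Gaussian models differ only by the mean shift $u^2\mathbf B(z_0-z_j)$ on that group.

By the chain rule, the divergence between the stopped transcripts is half the expected squared Mahalanobis norm of this shift on the realized design. Removing the noise and the repeated evaluations can only increase that norm. The distinct shares observed in group $j$ have covariance at least $u^2I/2$. The divergence is therefore at most $u^2\|z_0-z_j\|^2$, whose mean is $2u^2d$.

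Pinsker's inequality, applied to the joint law of $z_0$ and the stopped transcript, yields
$$\mathbb P_j(\mathcal S)\le\mathbb P_j(\mathcal S\cup\mathcal O_j)\le\mathbb P_0(\mathcal S)+\mathbb P_0(\mathcal O_j)+u\sqrt d.$$
For small $K_0$ and large $d_0$, the right side is at most $1/4$. The algorithm is then accurate under $\mathbb P_j$ with probability at most $1/2$. ∎
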